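# Loss of Weak Local Minima under Smooth Perturbations in Multidimensional Control Problems with Linear Restrictions

Claude

*Autonomous unpublished manuscript*

The sufficient conditions of PICKENHAIN [10] rest on the strong stability of finite-dimensional problems attached to the points of the domain. We show that for $m\ge3$ independent variables this stability does not pass to the control problem. For each $q>2m/(m-2)$ we construct a strictly convex linear-quadratic problem on a ball, with sufficiently many state variables, which satisfies these conditions but has no weak local minimum after an arbitrarily small $C^\infty$ perturbation of the objective. The optimal $L^2$ control of the perturbed problem does not belong to $L^q$ near the centre. The exponent is sharp in the class considered, and for even $m\ge4$ a single linear restriction suffices. An analogous example without restrictions has a piecewise quadratic $C^{1,1}$ integrand.

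Key words: *Multidimensional control problems, weak local minima, strong stability, singular minimizers*

AMS subject classification: 49 K 40, 49 N 60

## 1. Introduction

Let $K_\rho$ be the open ball of radius $\rho$ about the origin of $\mathbb R^m$, $m\ge2$, and let $\Omega=K_1$. We fix a function $h\in C^\infty(\bar\Omega)$ which vanishes on $\bar K_{1/2}$ and is positive elsewhere. For $F\in L^2(\Omega,\mathbb R^n)$ we consider the problem $(\mathrm P_F)$:

$$\text{Minimize}\quad J_F(x,u)=\int_\Omega\Big\{\tfrac12\langle Au,u\rangle-F^\top x\Big\}\,dt \tag{1}$$

over states $x:\Omega\to\mathbb R^n$ and controls $u:\Omega\to\mathbb R^{n\times m}$ with

$$\nabla x=u,\qquad Cu+h\mathbf 1\ge0\quad\text{a.e. on }\Omega,\qquad x=0\quad\text{on }\partial\Omega. \tag{2}$$

Here $A$ is a constant symmetric positive definite operator on $\mathbb R^{n\times m}$ and $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^l$. The state is divided as $x=(x^{(1)},\dots,x^{(l)},x')$ with $x^{(i)}\in\mathbb R^m$, and $C$ is the constant linear map with

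$$(C\nabla x)_i=\operatorname{div}x^{(i)}\qquad(i=1,\dots,l). \tag{3}$$

Inequalities and the parts $w^\pm=\max(\pm w,0)$ of vectors are taken componentwise, and $\|\cdot\|$ is the $L^2$ norm. As in [10], a *weak local minimum* is a piecewise $C^1$ state, with its control, which is optimal among all admissible pairs of this kind uniformly close to it in both $x$ and $u$. In the larger space $H^1_0\times L^2$ the problem has exactly one minimizer, denoted by $(x_F,u_F)$.

For $F=0$ the pair $(0,0)$ satisfies the hypotheses of both Theorems 1 and 2 of [10], with zero adjoint functions and multipliers. Indeed, the data are smooth, the Pontrjagin function is concave in state and control, and the restrictions are affine with linearly independent gradients. If $a$ is the least eigenvalue of $A$ and $Q^\alpha(t)=-a\,t_\alpha I$, the matrix in [10, (30)] has the negative definite quadratic form

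$$-am|\xi|^2-2a\,\xi^\top vt-\langle Av,v\rangle,\qquad(\xi,v)\in\mathbb R^n\times\mathbb R^{n\times m}. \tag{4}$$

Such hypotheses make the pointwise problems of [10, Section 3] strongly stable in the sense of KOJIMA [6]. For $m=1$ conditions of this type, together with controllability, give more than optimality: the weak local minimum survives small perturbations and depends on them Lipschitz continuously in the uniform norm [2, 3]. We ask how far the conclusions of [10] can be strengthened in the same direction. For the problems $(\mathrm P_F)$ the answer is as follows.

- As $F\to0$ uniformly, $u_F\to0$ locally uniformly if $m=2$, and in $L^{2m/(m-2)}_{\rm loc}$ if $m\ge3$ (Theorem 1).
- For $m\ge3$ and $q>2m/(m-2)$ there are $n,l,A$ and $F\in C_0^\infty$ such that, for all $0<\tau\le1$, the problem $(\mathrm P_{\tau F})$ has no weak local minimum and $u_{\tau F}\notin L^q_{\rm loc}$. One can take $l=1$ if $m$ is even, and also if $m\ge5$ is odd and $q>2m/(m-3)$ (Theorem 2).

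Singular minimizers of uniformly convex integrals go back to NEČAS [9]; see MOONEY and SAVIN [7] for the lowest dimensions. The closest work is that of ŠVERÁK and YAN [12], who found non-Lipschitz minimizers for $m\ge3$ and unbounded ones for $m\ge5$. We borrow their use of quadratic null Lagrangians. Their integrands are nonlinear functions fitted to a prescribed singular map, whereas our integrand is quadratic and the singularity is caused by linear inequalities alone. We know of no earlier example of this kind.

Without restrictions, CAMPOS CORDERO and KRISTENSEN [1, Theorem C] prove that small smooth perturbations of affine data give $C^1$ minimizers if the integrand is strongly quasiconvex with bounded, uniformly continuous Hessian. Theorem 3 shows that for $m\ge4$ this fails once the Hessian may jump across one hyperplane.

## 2. Stability up to the Sobolev exponent

**Assertion 1.** *Let $\|F\|\le1$ and $u=u_F$. There is $\lambda\in L^2(\Omega,\mathbb R^l)$ with*

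$$-\operatorname{div}(Au-C^\top\lambda)=F,\qquad\lambda\ge0,\qquad\lambda^\top(Cu+h\mathbf 1)=0, \tag{5}$$

*and $\|u\|+\|\lambda\|\le c\|F\|$, where $c$ does not depend on $F$.*

**Proof.** The divergence maps $H^1_0(\Omega,\mathbb R^m)$ onto the $L^2$ functions of mean zero [4, Section III.3], and $\int h>0$. Hence every $g\in L^2(\Omega,\mathbb R^l)$ has a representation

$$g=C\nabla y+h\kappa,\qquad y\in H^1_0,\quad\kappa\in\mathbb R^l,\quad\|\nabla y\|+|\kappa|\le c\|g\|. \tag{6}$$

For small $\|g\|$ this gives $C\nabla y+h\mathbf 1\ge g$. Thus the regularity condition of [15] holds, and a multiplier satisfying (5) exists. Testing (5) with $x_F$ gives

$$\int\langle Au,u\rangle+\int h\,\mathbf 1^\top\lambda=\int F^\top x_F,$$

so $\|u\|\le c\|F\|$ and $0\le\int h\lambda_i\le c\|F\|^2$. Now take $g=\lambda$ in (6) and test (5) with $y$. This yields $\|\lambda\|^2\le c\|\lambda\|\,\|F\|$ ∎

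Conversely, by convexity, a pair in $H_0^1\times L^2$ which satisfies (2) and (5) for some $\lambda\in L^2$ is the minimizer, whatever the size of $F$.

**Theorem 1.** *Let $\rho<1$ and $\|F\|\le1$. Then*

$$\|u_F\|_{H^1(K_\rho)}\le c_\rho\|F\|^{1/2}.$$

*For $m\ge3$ a bound of the same form therefore holds in $L^{2m/(m-2)}(K_\rho)$. For $m=2$, $u_F\to0$ uniformly on $K_\rho$ as $\|F\|_{L^\infty}\to0$.*

**Proof.** We use the classical method of difference quotients. Write $(x,u)=(x_F,u_F)$, let $\partial^\delta$ be a difference quotient, and let $\eta\in C_0^\infty(\Omega)$. Complementarity gives

$$(\partial^\delta\lambda)^\top\partial^\delta(Cu+h\mathbf 1)\le0. \tag{7}$$

Test (5) with $-\partial^{-\delta}(\eta^2\partial^\delta x)$. The terms containing $\lambda$ satisfy

$$\int\eta^2(\partial^\delta\lambda)^\top C\partial^\delta u\le\int\lambda^\top\mathbf 1\,\partial^{-\delta}(\eta^2\partial^\delta h)\le c\|\lambda\|,$$

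$$\int(\partial^\delta\lambda)^\top C(\partial^\delta x\otimes\nabla\eta^2)\le c\|\lambda\|\big(\|\eta\,\partial^\delta u\|+\|u\|\big).$$

With Assertion 1 and Young's inequality we obtain $\|\eta\,\partial^\delta u\|^2\le c\|F\|$, which proves the estimate.

Let $m=2$ and $|F|\le1$. By (3), $\operatorname{div}C^\top\lambda=(\nabla\lambda_1,\dots,\nabla\lambda_l,0)$, so (5) implies $|\nabla\lambda|\le c(|\nabla u|+1)$. Take concentric interior discs $K'\subset K''$ of radii $\delta$ and $2\delta$, a corresponding cut-off $\eta$, and the mean $\bar u$ of $u$ on $K''\setminus K'$. Differentiate (5) with respect to $t_\alpha$ and test with the $\alpha$-th column of $\eta^2(u-\bar u)$. The limit of (7) and Poincaré's inequality give

$$\int_{K'}|\nabla u|^2\le c\int_{K''\setminus K'}|\nabla u|^2+c\delta^2 .$$

Hole filling [14] and Morrey's lemma now bound a Hölder norm of $u$ on $K_\rho$ independently of $F$. Together with $\|u_F\|\le c\|F\|$ this proves uniform convergence ∎

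## 3. On singular solutions of a complementarity problem

Eliminating the state from (5) leaves a relation between slack and multiplier which is given by an operator of order zero. We therefore look for a function $w$, homogeneous of degree $-s$, such that $w^-$ is the image of $w^+$ under a positive definite Fourier multiplier. From now on one of the following conditions is assumed:

(A) $\quad m\ge3\quad$ and $\quad m/2-3/2<s<m/2-1$,

(B) $\quad m\ge4\quad$ and $\quad\lfloor m/2\rfloor-3/2<s<\lfloor m/2\rfloor-1$.

In both cases $s>0$, and $\nu:=m/2-s$ lies in $(1,2)$.

Let $\mathbb S$ be the unit sphere. For an even function $f$ on $\mathbb S$ put $f^*(t)=|t|^{-s}f(t/|t|)$. For $k\ne0$ the Fourier transform of $f^*$ is the distribution $|k|^{s-m}(\Phi f)(k/|k|)$, where $\Phi$ multiplies spherical harmonics of even degree $j$ by

$$(-1)^{j/2}\mu_j,\qquad\mu_j=2^{m-s}\pi^{m/2}\frac{\Gamma((j+m-s)/2)}{\Gamma((j+s)/2)}\sim c\,j^{\nu},$$

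see [11, Chapter IV, Section 4]. On even functions $\Phi$ is thus an isomorphism from $L^2(\mathbb S)$ onto $H^{-\nu}(\mathbb S)$, and it commutes with $O(m)$. For a smooth even matrix function $R$ on $\mathbb S$ we put $R^\sharp=\Phi^{-1}R\,\Phi$. As $\nu<2$, its operator norm on $L^2$ satisfies

$$\|R^\sharp\|\le c\|R\|_{C^2}. \tag{8}$$

We shall need a solution of $w^-=R^\sharp w^+$ with polynomial $R$. To obtain it, we first solve the equation with smooth $R$ and an arbitrary small error $z$.

**Definition 1.** Let $\mathcal G$ be a closed subgroup of $O(m)$ containing $-I$, and call $f$ *invariant* if $f\circ O=f$ for all $O\in\mathcal G$. A *model with $l$ restrictions* is a pair of continuous maps

$$z\mapsto w_z\in L^2(\mathbb S,\mathbb R^l),\qquad z\mapsto R_z\in C^\infty(\mathbb S,\mathbb R^{l\times l}),$$

defined for all invariant $z$ near zero in $C^\infty(\mathbb S,\mathbb R^l)$. We require that $w_z$ and $R_z$ are invariant, that $R_z$ has symmetric positive definite values, that $w_0^+\neq0$, and that

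$$w_z^-=R_z^\sharp w_z^++z. \tag{9}$$

### 3.1. Models with several restrictions

The next proof uses the fact that passing to the absolute value can increase a Sobolev norm of order $\nu>1$. For the fractional Laplacian this effect was studied by MUSINA and NAZAROV [8].

**Assertion 2.** *Under (A) there is a model with $\mathcal G=\{\pm I\}$ and some $l$.*

**Proof.** Put $d_j=\mu_j^2-\kappa j(j+m-2)$ for even $j$, with $\kappa$ so large that $d_2<d_0$. Since $\nu>1$, we have $d_j\to\infty$. The minimum of $d_j$ is therefore attained at finitely many degrees, all positive. Let $Y\ne0$ be a real spherical harmonic of such a degree.

The functions $Y$ and $|Y|$ have the same $L^2$ norm and the same Dirichlet integral. As $Y$ changes sign, $|Y|$ is not analytic, so it has infinitely many nonzero harmonic components. Expansion in harmonics gives

$$\|\Phi|Y|\,\|^2-\kappa\|\nabla Y\|^2>(\min d_j)\|Y\|^2=\|\Phi Y\|^2-\kappa\|\nabla Y\|^2. \tag{10}$$

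Let $\psi_\delta$ be smooth and convex, with $\psi_\delta=0$ on $(-\infty,0]$ and $\psi_\delta'=1$ on $[\delta,\infty)$. The gradients of $\psi_\delta(\pm Y)$ are bounded in $L^\infty\cap W^{1,1}$, because

$$\int_{\mathbb S}\psi_\delta''(Y)|\nabla Y|^2=-\int_{\mathbb S}\psi_\delta'(Y)\Delta Y,$$

and likewise for $-Y$. These gradients are therefore bounded in $H^\theta$ for each $\theta<1/2$. Since $\nu<3/2$, it follows that $\psi_\delta(\pm Y)\to Y^\pm$ in $H^\nu$ as $\delta\to0$.

Inequality (10) says that $\langle\Phi Y^+,\Phi Y^-\rangle>0$. For small $\delta$ the functions $\sigma_0=\psi_\delta(Y)$ and $\lambda_0=\psi_\delta(-Y)$ are thus smooth, even and nonnegative, with

$$\sigma_0\lambda_0=0,\qquad\int_{\mathbb S}\Phi\sigma_0\,\Phi\lambda_0>0.$$

The average of $\Phi\sigma_0\,\Phi\lambda_0$ over all rotations is a positive constant. Approximating it uniformly by Riemann sums, we find rotations $O_1,\dots,O_l$ and weights $c_i>0$ such that the vectors $\sigma=(\sigma_0\circ O_i)_i$ and $\lambda=(c_i\lambda_0\circ O_i)_i$ satisfy $(\Phi\sigma)^\top\Phi\lambda>0$ everywhere.

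Put $w_z=\sigma-\lambda$, $a=\Phi\sigma$ and $b=\Phi(\lambda-z)$. For small $z$ we have $a^\top b>0$, and the BFGS update of the identity,

$$R_z=I-\frac{aa^\top}{a^\top a}+\frac{bb^\top}{a^\top b},$$

is positive definite and maps $a$ to $b$. This is (9) ∎

### 3.2. Models with one restriction

**Assertion 3.** *Under (B) there is a model with $l=1$.*

**Proof.** Put $m''=\lfloor m/2\rfloor-1$, $m'=m-m''$ and $\mathcal G=O(m')\times O(m'')$. The numbers $a'=(m'-s)/2$ and $a''=(m''-s)/2$ satisfy

$$1<a'<2,\qquad0<a''<1,\qquad a'+a''=\nu.$$

Write $t=(t',t'')\in\mathbb R^{m'}\times\mathbb R^{m''}$ and $y(t)=\log(|t'|/|t''|)\in[-\infty,\infty]$.

*Step 1. Measures on a cone.* For $\operatorname{Re}b<m$ let $\Theta_b$ be the integral, against $\rho^{m-1-b}d\rho$, of the invariant probability measures on the sets $\{|t'|=|t''|=\rho\}$. It is homogeneous of degree $-b$. In the sense of distributions,

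$$\hat\Theta_b(k)=\int_0^\infty\rho^{m-1-b}j_{m'}(\rho|k'|)\,j_{m''}(\rho|k''|)\,d\rho, \tag{11}$$

where $j_p(\rho)=\Gamma(p/2)(\rho/2)^{1-p/2}J_{p/2-1}(\rho)$ is bounded and is $O(\rho^{(1-p)/2})$ at infinity. Since $m'\ge3$, for $m-1<b<m$ the integral converges absolutely, with the locally integrable bound $c|k'|^{b-m}$. For $|k'|<|k''|$ the Weber–Schafheitlin formula [13, Section 13.4] gives

$$\hat\Theta_b(k)=\frac{c_b\,|k''|^{b-m}}{\Gamma(\frac{m'}2)\,\Gamma(\frac{b-m'}2)}\;{}_2F_1\Big(\frac{m-b}2,\,1+\frac{m'-b}2;\,\frac{m'}2;\,\frac{|k'|^2}{|k''|^2}\Big), \tag{12}$$

where $c_b=2^{m-b-1}\Gamma(\frac{m'}2)\Gamma(\frac{m''}2)\Gamma(\frac{m-b}2)$. For $|k'|>|k''|$ the two groups of variables change places. On these two open sets both sides are holomorphic in $b$, so the formulas hold for all real $b<m$.

For $b=s$ the hypergeometric series have positive coefficients, while $\Gamma(-a')>0>\Gamma(-a'')$. Hence

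$$\hat\Theta_s>0\quad\text{on }\{y<0\},\qquad\hat\Theta_s<0\quad\text{on }\{y>0\}. \tag{13}$$

*Step 2. The function $G=\hat\Theta_{m-s}$.* This function is homogeneous of degree $-s$. Near a nonzero point of the cone $\{y=0\}$ the integrand of (11) is $O(\rho^{-\nu})$. Together with (12) this shows that $G$ is continuous on $\mathbb R^m\setminus\{0\}$. At $|t'|=e^y$, $|t''|=1$, formula (12) and its counterpart take the form

$$G=\sum_{j\ge0}\alpha_je^{2jy}\quad(y<0),\qquad G=e^{-sy}\Big(\beta_0-\sum_{j\ge1}\beta_je^{-2jy}\Big)\quad(y>0).$$

All $\alpha_j$ and $\beta_j$ are positive, because the second hypergeometric parameters are $1-a''>0$ and $1-a'\in(-1,0)$, respectively. By Stirling's formula both sequences are of exact order $j^{-\nu}$.

The bracket increases with $y$ and, by continuity of $G$, is positive at $y=0$. So $G>0$. The two series show that $g(y)=\log G$ is convex for $y<0$ and concave for $y>0$. Since $\nu<2$, they also show that $g'(y)\to+\infty$ as $y\to0$ from either side.

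Consequently $g(y+1)-g(y-1)$ is nondecreasing for $y\le-1$ and nonincreasing for $y\ge1$. Its right derivative at $-1$ is $+\infty$, and its left derivative at $1$ is $-\infty$. Its maximum thus exceeds its supremum over $|y|\ge1$. With $G_\theta(t)=G(e^\theta t',t'')$, we can therefore choose $c>0$ and $0<y_0<1$ such that $G_1-cG_{-1}$ is positive somewhere on $\mathbb S$ and negative on the compact set $\mathbb S\cap\{|y|\ge y_0\}$.

*Step 3. The model.* The Fourier transform of $G_\theta$ is a positive measure on the cone $\{y=\theta\}$. Replace $G_{\pm1}$ by averages $\tilde G_{\pm1}$ of $G_\theta$ against smooth probability densities concentrated near $\theta=\pm1$. If their supports are small enough, the restriction $w_0$ of $\tilde G_1-c\tilde G_{-1}$ to $\mathbb S$ keeps the two sign properties just stated. Moreover, $\Phi w_0$ is smooth with compact support in $\{y_0<|y|<\infty\}$, and

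$$\Phi w_0\le0\quad\text{on }\{y<-y_0\},\qquad\Phi w_0\ge0\quad\text{on }\{y>y_0\}. \tag{14}$$

Put $w_z=w_0-z$. For small invariant $z$ the continuous function $w_z^+$ is nonzero and supported in $\{|y|\le y_0\}$. Its homogeneous extension is an integral, with nonnegative weight, of the measures $\Theta_s(e^{-\theta}t',t'')$, $|\theta|\le y_0$. By (12) and (13), $\Phi w_z^+$ is smooth on $\{|y|>y_0\}$, positive for $y<-y_0$ and negative for $y>y_0$. On this open set it depends continuously on $z$ in $C^\infty$.

In view of (14), the function

$$R_z=1-\frac{\Phi w_0}{\Phi w_z^+},$$

continued by $1$ outside the support of $\Phi w_0$, is smooth, at least $1$, and continuous in $z$. Finally,

$$R_z\Phi w_z^+=\Phi(w_z^+-w_0)=\Phi(w_z^--z),$$

which is (9) ∎

### 3.3. Passage to a polynomial symbol

**Assertion 4.** *Suppose that a model with $l$ restrictions exists. Then there are a number $\gamma>0$, a symmetric $l\times l$ matrix $V$ of homogeneous polynomials of even degree $d\ge2$, and an even $\omega\in L^2(\mathbb S,\mathbb R^l)$ such that, with $P=\gamma I+V^2$,*

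$$\omega^-=P^\sharp\omega^+,\qquad\omega^+\ne0,\qquad0<P<I\ \text{ on }\mathbb S. \tag{15}$$

The last inequalities are meant in the sense of quadratic forms.

**Proof.** We work in the space $\mathcal H$ of invariant functions in $L^2(\mathbb S,\mathbb R^l)$. Let $U$ be the orthogonal operator which multiplies harmonics of degree $j$ by $(-1)^{j/2}$. Multiplication by a polynomial $R$ changes degrees by a bounded amount, and $\mu_{j+2}/\mu_j\to1$. Hence $R^\sharp-URU$ is compact. By (8) and approximation the same is true for $R_0$.

Choose $\gamma>0$ with $R_0\ge4\gamma I$. By compactness there are $M>0$ and an orthogonal projection $\Pi$, onto the elements of $\mathcal H$ up to some finite degree, such that

$$\langle(R_0^\sharp+M\Pi)f,f\rangle\ge3\gamma\|f\|^2\qquad(f\in\mathcal H).$$

Fix a closed ball $\mathcal B$ about zero in $\Pi\mathcal H$ on which $R_z\ge3\gamma I$, $\|R_z^\sharp-R_0^\sharp\|\le\gamma$ and $\|w_z^+\|\ge\|w_0^+\|/2$.

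Let $V_z$ be the harmonic expansion of $(R_z-\gamma I)^{1/2}$ up to an even degree $d$. It is the restriction to $\mathbb S$ of a symmetric homogeneous polynomial matrix of degree $d$. Put $P_z=\gamma I+V_z^2$. As $d\to\infty$ we have $P_z\to R_z$ in $C^2$, uniformly on $\mathcal B$. For large $d$ the operators $P_z^\sharp+M\Pi$ are therefore coercive with constant $\gamma$. By Stampacchia's theorem [5, Chapter II] there is exactly one $\sigma_z\in\mathcal H$ with

$$\sigma_z\ge0,\qquad\lambda_z:=P_z^\sharp\sigma_z+M\Pi(\sigma_z-w_z^+)+z\ge0,\qquad\langle\sigma_z,\lambda_z\rangle=0.$$

By uniform coercivity it depends continuously on $z$. Subtracting (9), we obtain

$$\lambda_z-w_z^-=(P_z^\sharp+M\Pi)(\sigma_z-w_z^+)+(P_z^\sharp-R_z^\sharp)w_z^+.$$

Complementarity gives $\langle\lambda_z-w_z^-,\sigma_z-w_z^+\rangle\le0$, and so

$$\gamma\|\sigma_z-w_z^+\|\le\|(P_z^\sharp-R_z^\sharp)w_z^+\|.$$

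The right-hand side tends to zero uniformly on $\mathcal B$. For large $d$ we thus have $\sigma_z\neq0$, and $z\mapsto M\Pi(w_z^+-\sigma_z)$ maps $\mathcal B$ into itself. Brouwer's theorem provides a fixed point $z$, at which $\lambda_z=P_z^\sharp\sigma_z$. Take $P=\epsilon P_z$ and $\omega=\sigma_z-\epsilon\lambda_z$ with small $\epsilon>0$, and rescale $\gamma$ and $V_z$ accordingly ∎

### 3.4. Localization with a smooth error

Let $\mathcal P$ be the Fourier multiplier on $L^2(\mathbb R^m,\mathbb R^l)$ with symbol $P(k/|k|)$. We recall that a multiplier whose symbol is homogeneous of degree zero and smooth for $k\ne0$ has, away from the origin, a smooth kernel homogeneous of degree $-m$. It does not enlarge the singular support of an $L^2$ function.

Simply cutting off $\omega^*$ would produce nonsmooth data. The following iteration removes the nonsmooth error without changing the singularity.

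**Assertion 5.** *Let $P$ and $\omega$ satisfy (15). There is $w\in L^2(\mathbb R^m,\mathbb R^l)$, supported in $K_{1/4}$ and equal to $\omega^*$ near the origin, such that*

$$\mathcal Pw^+-w^-\in C^\infty(\mathbb R^m,\mathbb R^l). \tag{16}$$

**Proof.** The operator $\mathcal T=I-\mathcal P$ has norm less than $1$, and $\mathcal Pw^+-w^-=w-\mathcal Tw^+$. Take $\zeta\in C_0^\infty(K_3)$ with $\zeta\ge0$ and $\zeta=1$ on $K_2$. Put $w_0=\zeta\omega^*$, which lies in $L^2$ because $s<m/2$.

The function $\mathcal Pw_0^+-w_0^-$ is smooth outside $\operatorname{supp}\zeta$. It is also smooth in $K_2$. To see this, let $\mathcal P'$ have the symbol $(1-\zeta(k))P(k/|k|)$. Both $(\mathcal P-\mathcal P')w_0^+$ and, by (15), $\mathcal P'(\omega^*)^+-(\omega^*)^-$ have compactly supported Fourier transforms, and $\mathcal P'((1-\zeta)(\omega^*)^+)$ is smooth in $K_2$. Hence

$$w_0-\mathcal Tw_0^+=g_0-e_0,$$

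where $g_0$ is smooth and $e_0\in L^2$ is supported in $\{1\le|t|\le4\}$.

Choose a real $\chi\in C_0^\infty(K_1)$, equal to $1$ near the origin, with

$$\theta:=(2\pi)^{-m}\|\hat\chi\|_{L^1}\|\mathcal T\|<1.$$

A function of de la Vallée Poussin type will do. Convolve the indicator of $K_{\rho+1}$ with a $\phi\in C_0^\infty(K_\rho)$ of integral $1$, and rescale. Then $(2\pi)^{-m}\|\hat\chi\|_{L^1}\le|K_{\rho+1}|^{1/2}\|\phi\|$, which is arbitrarily close to $1$ for large $\rho$ and suitable $\phi$.

Let $\mathcal T_j$ be obtained from $\mathcal T$ by multiplying its kernel by $\chi(4j^2t)$. This convolves the symbol with a dilate of $(2\pi)^{-m}\hat\chi$, so $\|\mathcal T_j\|\le\theta$. The kernel of $\mathcal T-\mathcal T_j$ is smooth, and by scaling and the Cauchy–Schwarz inequality

$$\|\nabla^i(\mathcal T-\mathcal T_j)f\|_{L^\infty}\le c_i\,j^{2i+m}\|f\|\qquad(i\ge0). \tag{17}$$

For $j\ge1$ define

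$$w_j=w_{j-1}+e_{j-1},\qquad e_j=\mathcal T_j(w_j^+-w_{j-1}^+).$$

Since $|w_j^+-w_{j-1}^+|\le|e_{j-1}|$ pointwise, we have $\|e_j\|\le\theta^j\|e_0\|$, and at step $j$ the support spreads by at most $1/(4j^2)$. All $e_j$ are thus supported in $\{1/2\le|t|\le9/2\}$. The $L^2$ limit $w$ of the $w_j$ has compact support, equals $\omega^*$ on $K_{1/2}$, and satisfies

$$w-\mathcal Tw^+=g_0+\sum_{j\ge1}(\mathcal T_j-\mathcal T)(w_j^+-w_{j-1}^+).$$

By (17) the series converges uniformly with all its derivatives. Finally, replace $w(t)$ by $20^sw(20t)$ ∎

## 4. Construction of the control problem

It remains to realize the symbol $P$ by a positive definite quadratic integrand.

**Assertion 6.** *Let $P=\gamma I+V^2$ be as in Assertion 4. For some $n$, and with $C$ as in (3), there exist*

- *a symmetric positive definite operator $A$ on $\mathbb R^{n\times m}$,*
- *a linear map $B:\mathbb R^{n\times m}\to\mathbb R^l$,*
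- *a linear operator $N$ on $\mathbb R^{n\times m}$ with $\operatorname{div}(N\nabla x)=0$ for all $x\in H^1_{\rm loc}$,*
- *linear maps $E(k):\mathbb R^l\to\mathbb R^{n\times m}$, polynomial and even in $k$, of the form $E(k)e=X(k)e\otimes k$,*

*such that*

$$CE=I,\qquad BE=P,\qquad AE=(N+C^\top B)E\qquad\text{on }\mathbb S. \tag{18}$$

**Proof.** Choose a basis $(\pi_j)$ of the homogeneous polynomials of degree $2d-1$ which begins with $\pi_\alpha=k_\alpha|k|^{2d-2}$, $\alpha=1,\dots,m$. Index the state variables by pairs $(i,j)$ with $1\le i\le l$, let $x^{(i)}=(x_{(i,1)},\dots,x_{(i,m)})$, and put $(X(k)e)_{(i,j)}=e_i\pi_j(k)$. Then $CE(k)=|k|^{2d}I$.

Let $W$ be the span of all matrices $E(k)e$. The entries of $E(k)e$ span the polynomials which are linear in $e$ and homogeneous of degree $2d$ in $k$. So do the entries of $e\otimes k^{\otimes2d}$. Hence there are linear maps $B,B_1,B_2$ on $\mathbb R^{n\times m}$, with $B_2$ injective on $W$, such that on $\mathbb S$

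$$BE=P,\qquad B_1E=V,\qquad B_2E(k)e=e\otimes k^{\otimes2d}.$$

The operator $A_0=B_1^\top B_1+\gamma B_2^\top B_2$ is symmetric, and its quadratic form is positive definite on $W$. By construction, the polynomial

$$\langle(A_0-C^\top B)E(k)e,\,E(\tilde k)\tilde e\rangle \tag{19}$$

vanishes for $\tilde k=k$.

We claim that (19) is a linear combination of the polynomials

$$e_i\tilde e_{i'}\,\pi_j(k)\,\pi_{j'}(\tilde k)\,(k_\alpha\tilde k_\beta-k_\beta\tilde k_\alpha). \tag{20}$$

Indeed, modulo (20) one may exchange an index between $k$ and $\tilde k$ in a monomial $e_i\tilde e_{i'}k^a\tilde k^b$ with $|a|=|b|=2d$. The class of this monomial therefore depends only on $i$, $i'$ and $a+b$. Vanishing for $\tilde k=k$ means that the coefficients belonging to each such triple sum to zero. This proves the claim.

Expression (20) is the value at $v=E(k)e$, $\tilde v=E(\tilde k)\tilde e$ of the bilinear form

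$$v_{(i,j),\alpha}\,\tilde v_{(i',j'),\beta}-v_{(i,j),\beta}\,\tilde v_{(i',j'),\alpha}.$$

This form has integral zero when $v$ is a gradient and $\tilde v$ is the gradient of a test function. Let $\langle Nv,\tilde v\rangle$ be the linear combination of these forms corresponding to (19). Then $\operatorname{div}(N\nabla x)=0$, and

$$\langle(N+C^\top B)v,\tilde v\rangle=\langle A_0v,\tilde v\rangle\qquad(v,\tilde v\in W).$$

With respect to $W\oplus W^\perp$, the first block column of $N+C^\top B$ therefore consists of a symmetric positive definite block $A_{11}$ and some block $A_{21}$. Put

$$A=\begin{pmatrix}A_{11}&A_{21}^\top\\A_{21}&I+A_{21}A_{11}^{-1}A_{21}^\top\end{pmatrix}.$$

Its Schur complement is $I$, so $A$ is positive definite, and $A=N+C^\top B$ on $W$ ∎

For $\sigma\in L^2(\mathbb R^m,\mathbb R^l)$ define $u$ by $\hat u=E(k/|k|)\hat\sigma$. Then $u$ is real and curl-free, so it is the gradient of some $x[\sigma]\in H^1_{\rm loc}$. This function is smooth wherever $\sigma$ is smooth, and (18) gives

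$$Cu=\sigma,\qquad Bu=\mathcal P\sigma,\qquad Au=Nu+C^\top\mathcal P\sigma. \tag{21}$$

We can now prove the main result.

**Theorem 2.** *Let $m$ and $s$ satisfy (A) or (B). There are $n$, $l$, $A$ and $F\in C_0^\infty(\Omega,\mathbb R^n)$, with $l=1$ under (B), such that the following holds for every $0<\tau\le1$.*

(i) *The control $u_{\tau F}$ does not belong to $L^{m/s}$ on any neighbourhood of the origin. If $s>1$, the state $x_{\tau F}$ is also unbounded there.*

(ii) *The problem $(\mathrm P_{\tau F})$ has no weak local minimum. This remains true if all Lipschitz states are admitted.*

**Proof.** Take $P$ and $w$ from Assertions 2–5, and $A$ from Assertion 6. Let $\eta\in C_0^\infty(\Omega)$ equal $1$ on $K_{3/4}$, and put

$$x^1=\eta\,x[w^+],\qquad\lambda=w^-,\qquad F=-\operatorname{div}(A\nabla x^1-C^\top\lambda).$$

Outside $\operatorname{supp}w$ the function $x^1$ is smooth and $\lambda$ vanishes. On $K_{3/4}$, (21) gives

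$$F=-\operatorname{div}C^\top(\mathcal Pw^+-w^-),$$

which is smooth by (16). Thus $F\in C_0^\infty(\Omega,\mathbb R^n)$.

On $K_{3/4}$ we have $C\nabla x^1=w^+\ge0$. On $\bar\Omega\setminus K_{3/4}$, $C\nabla x^1$ is bounded and $h$ has a positive minimum. After multiplying $w$, $x^1$, $\lambda$ and $F$ by one small positive constant, we obtain for $0<\tau\le1$

$$\tau C\nabla x^1+h\mathbf 1\ge0,$$

with strict inequality on $\bar\Omega\setminus\bar K_{1/2}$. As $h=0$ on the support of $\lambda$, the state $\tau x^1$ and the multiplier $\tau\lambda$ satisfy (5) for $\tau F$. Hence $x_{\tau F}=\tau x^1$.

Near the origin $Cu_{\tau F}$ is a nonzero, nonnegative function homogeneous of degree $-s$, so it is not in $L^{m/s}$. Test one of its nonzero components with $\eta(t/\rho)$, where we may assume $\eta\ge0$. For small $\rho$ the result is $c\rho^{m-s}$ with $c>0$. By (3), a state bounded near the origin would give $O(\rho^{m-1})$. This proves (i).

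Let $x^\epsilon\in C_0^\infty(\Omega,\mathbb R^n)$ be mollifications of $\tau x^1$. For small $\epsilon$ they are admissible: on $K_{2/3}$ we have $C\nabla x^\epsilon\ge0$, and on $\bar\Omega\setminus K_{2/3}$ the gradients converge uniformly and the restrictions are strict. Their objective values tend to the minimum over $H^1_0\times L^2$.

Suppose that $(x,u)$ is a weak local minimum with $x$ Lipschitz. The segment from $x$ to $x^\epsilon$ is admissible, and its initial part lies in any given weak neighbourhood of $(x,u)$. Convexity yields $J_{\tau F}(x,u)\le J_{\tau F}(x^\epsilon,\nabla x^\epsilon)$. Letting $\epsilon\to0$ gives $u=u_{\tau F}$, which contradicts (i) ∎

**Remark.** As $s$ approaches the upper end of the interval (A), $m/s$ decreases to $2m/(m-2)$. The exponent of Theorem 1 is therefore sharp for every $m\ge3$. For even $m$ conditions (A) and (B) coincide, so it is sharp already for one restriction. Unbounded optimal states occur for $m\ge5$, and with one restriction for $m\ge6$.

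Theorem 2 of [10] also admits Pontrjagin functions of class $C^{1,1}$. This alone can destroy stability.

**Theorem 3.** *Let $m$ and $s$ satisfy (A) or (B), and let $n,l$ be as in Theorem 2. There is an integrand*

$$r(v)=\tfrac12\langle A'v,v\rangle+\tfrac12|(Dv)^-|^2,$$

*with $A'$ symmetric positive definite and $D:\mathbb R^{n\times m}\to\mathbb R^l$ linear, and there are $F\in C^\infty(\bar\Omega,\mathbb R^n)$ and $\varphi\in C^\infty(\partial\Omega,\mathbb R^n)$, such that the problem*

$$\text{minimize }\int_\Omega\{r(u)-\tau F^\top x\}\,dt\quad\text{subject to}\quad\nabla x=u,\quad x=\tau\varphi\ \text{ on }\partial\Omega$$

*has the following properties. For $\tau=0$ the pair $(0,0)$ satisfies the hypotheses of [10, Theorem 2]. For every $\tau>0$ there is no weak local minimum, and the optimal $L^2$ control is not in $L^{m/s}$ near the origin.*

**Proof.** Choose $0<\epsilon<1$ so that $A'=A-\epsilon B^\top B$ is positive definite, and put $D=\epsilon^{-1/2}(C-\epsilon B)$. The gradient of $r$ is Lipschitz, and all its generalized Hessians are at least $A'$. The claim for $\tau=0$ thus follows from (4), with $A'$ in place of $A$.

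Put

$$\sigma=(I-\epsilon\mathcal P)^{-1}(w^+-\epsilon w^-)=w^++\epsilon(I-\epsilon\mathcal P)^{-1}(\mathcal Pw^+-w^-).$$

By (16), both $\sigma-w^+$ and $\mathcal P\sigma-w^-$ are smooth. For $x=x[\sigma]$ and $u=\nabla x$, (21) gives $Du=\epsilon^{-1/2}(w^+-\epsilon w^-)$. Hence $u\notin L^{m/s}$ near the origin, and

$$\nabla r(u)=A'u-(C-\epsilon B)^\top w^-=Nu+(C-\epsilon B)^\top(\mathcal P\sigma-w^-).$$

It follows that $F=-\operatorname{div}\nabla r(u)$ is smooth, and so is $\varphi=x|_{\partial\Omega}$. Since $r$ is uniformly convex and positively homogeneous of degree two, $\tau x$ is the only $H^1$ minimizer for the data $\tau F,\tau\varphi$. It is an $H^1$ limit of smooth functions with the same boundary values. The argument for Theorem 2 (ii) now excludes weak local minima ∎

**Remark.** Under (B) the integrand $r$ consists of two quadratic forms joined along a hyperplane.

**Remark.** The proofs give no explicit bound for $n$, nor for $l$ under (A). The restrictions of $(\mathrm P_0)$ are active with zero multipliers, which [10] permits; we make no claim about stability under strict complementarity. For a single restriction two cases remain open: whether $u_F$ can be unbounded for smooth $F$ when $m=3$, and whether it can fail to lie in $L^q_{\rm loc}$ for $2m/(m-2)<q\le2m/(m-3)$ when $m\ge5$ is odd.
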